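# Saddle Point Solutions of Elliptic Equations with Merely Measurable Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Dirichlet problem for $-\Delta_pu=f(u)$, where $f$ is a Borel function of subcritical growth that may be discontinuous at every point. Nonsmooth critical point theory replaces this equation by an inclusion, and the usual way back to the equation requires the discontinuities of $f$ to form a null set. We remove that requirement. First we compute the generalized gradient of the energy on $W_0^{1,p}$ exactly. It follows that every critical point is a weak solution, provided $f(t)=0$ whenever $0\in\partial F(t)$, where $F$ is the primitive of $f$. Without this condition some critical points may fail to be solutions. Our main theorem shows that the mountain pass method still succeeds. Under the Ambrosetti–Rabinowitz conditions at zero and infinity, the equation has a nonnegative and a nonpositive nontrivial solution, once $f$ is set to zero on a null set determined by $f$ alone. No such normalization is needed if $F$ is differentiable and $f=F'$.

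**Keywords.** Discontinuous Nonlinearity, Generalized Gradient, Mountain Pass, Monotone Path

**AMS subject classifications.** 58E05, 49J52, 35J92, 35R05

**Abbreviated title.** Saddle Points for Measurable Nonlinearities

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $1<p<\infty$, and $B=W_0^{1,p}(\Omega)$ with norm $\|u\|=\|\nabla u\|_p$ and dual $B^*$. Throughout the paper $f:\mathbb R\to\mathbb R$ is a Borel function such that

**(f1)** $|f(t)|\le C_0(1+|t|^{q-1})$ for some $q\in(p,p^*)$,

where $p^*=np/(n-p)$ if $p<n$ and $p^*=\infty$ otherwise. We consider the problem
$$-\Delta_pu=f(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$
A *weak solution* is a function $u\in B$ for which the equation holds in $B^*$. The energy
$$J(u)=\frac1p\|u\|^p-\Psi(u),\qquad \Psi(u)=\int_\Omega F(u)\,dx,\qquad F(t)=\int_0^tf(s)\,ds,$$
is Lipschitz on bounded sets.

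**Definition 1.1.** ([7, 8]) *Set*
$$J^0(u;\varphi)=\limsup_{w\to u,\ \lambda\downarrow0}\frac{J(w+\lambda\varphi)-J(w)}{\lambda}.$$
*The generalized gradient $\partial J(u)$ consists of all $\zeta\in B^*$ with $\langle\zeta,\cdot\rangle\le J^0(u;\cdot)$. The point $u$ is critical if $0\in\partial J(u)$.*

Let $f_-(t)$ and $f_+(t)$ be the essential lower and upper limits of $f$ at $t$, so that $\partial F(t)=[f_-(t),f_+(t)]$. Chang [7] extended the minimax method of Ambrosetti and Rabinowitz [2] to locally Lipschitz functionals. The critical points it produces satisfy
$$-\Delta_pu\in[f_-(u),f_+(u)]\quad\text{a.e. in }\Omega. \tag{1.2}$$
Deciding when one obtains solutions of (1.1) itself has been a basic problem of the subject ever since. The dual method of Ambrosetti and Badiale [1] relies on a monotonicity property of $f$. The results for highly discontinuous nonlinearities, such as those of Marano [16], Bonanno and Candito [4], and Guarnotta and Marano [13], assume that the discontinuities of $f$ form a null set, together with a condition of the type

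**(Z)** $f(t)=0$ whenever $f_-(t)\le0\le f_+(t)$.

These papers also treat features not considered here, such as dependence on $x$ or a singularity at zero. The null set hypothesis is essential to their passage from (1.2) to (1.1). Without it, a solution of (1.2) may violate (1.1) at every point; see Section 4.

Yao and Zhou [20] characterized nonsmooth saddle critical points by a local minimax principle in order to compute them. Their motivating problem is (1.1) with $f$ only measurable and locally bounded, and they state without proof that critical points correspond to weak solutions. That statement is our starting point. We ask whether minimax methods really solve (1.1) in this generality, and we give two answers.

The first is that *under (Z), every critical point is a weak solution, however large the set of discontinuities.* The reason is that (1.2) overestimates $\partial J(u)$: the true generalized gradient is multivalued only on the set where $\nabla u=0$.

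Condition (Z) is a real restriction. If $f_-\le0\le f_+$ on an interval, it forces $f$ to vanish there. When it fails, the correspondence can fail for every function equal to $f$ almost everywhere. Our second answer, the main result, covers this case. Consider the weaker condition

**(Z₀)** $f(t)=0$ whenever $\displaystyle\liminf_{s\to t}\frac{F(s)-F(t)}{s-t}\le0\le\limsup_{s\to t}\frac{F(s)-F(t)}{s-t}$.

It holds automatically at every $t$ where $F'(t)=f(t)$. So *every* $f$ satisfies (Z₀) after being set to zero on a null set, and every derivative satisfies it as it stands. We also use the classical hypotheses

**(f2)** $F(t)=o(|t|^p)$ as $t\to0$;

**(f3)** $tf(t)\ge\theta F(t)>0$ for some $\theta>p$ and almost all large $|t|$.

We prove that *under (f1)–(f3) and (Z₀), problem (1.1) has a nonnegative and a nonpositive nontrivial weak solution, each at a mountain pass level.* Thus the existence theorem of [2], for autonomous $f$, needs no continuity hypothesis. To our knowledge this is new even for $p=2$ and $f=F'$.

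Here is the idea. A critical point that is not a solution has a flat part at a height where $f\neq0$. The energy can be lowered at such a point, but not uniformly in a neighborhood, so the deformation lemma does not apply. We use the order structure of $B$ instead. We construct an optimal path that is monotone and pass each false critical point by lattice operations. A Baire category argument then joins these local steps. A related two-variable phenomenon is the theorem that a composition of two derivatives $[0,1]\to[0,1]$ has a fixed point [9, 12].

Section 2 characterizes the critical points and draws consequences for multiple solutions and for the algorithm of [20]. Section 3 proves the mountain pass theorem. Section 4 contains two examples.

### 1.1 Some Definitions and Preliminaries

We write $A=-\Delta_p:B\to B^*$, which is a homeomorphism, and $p'=p/(p-1)$. Balls in $\mathbb R^n$ are denoted by $U_r(x)$, and
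$$S(u)=\{x\in\Omega:\nabla u(x)=0\}.$$
The embeddings $B\subset L^q$ and $L^{q'}\subset B^*$ are compact, and $\Psi$ is Lipschitz on bounded subsets of $L^q$. Hence $J$ is weakly sequentially lower semicontinuous.

Let $X=B\cap L^\infty(\Omega)$ with the sum of the two norms. The operations $v\vee w=\max(v,w)$ and $v\wedge w=\min(v,w)$ are continuous on $B$ and on $X$, and
$$J(v\vee w)+J(v\wedge w)=J(v)+J(w). \tag{1.3}$$
The order interval $[v,w]$ is the set of $z\in B$ with $v\le z\le w$.

We recall three groups of standard facts.

**Lemma 1.1.** ([8]) *The function $J^0(u;\cdot)$ is continuous and is the support function of $\partial J(u)$. The function $J^0(\cdot\,;\varphi)$ is upper semicontinuous. The same holds for $\Psi$, and $\partial J(u)=Au-\partial\Psi(u)$.*

**Lemma 1.2.** (Chain rule, see [17, 21]) *Let $u\in B$. If $N\subset\mathbb R$ is a null set, then $\nabla u=0$ a.e. on $u^{-1}(N)$. If $h$ is a bounded Borel function and $H(t)=\int_0^th$, then $H(u)\in B$ and $\nabla H(u)=h(u)\nabla u$.*

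**Lemma 1.3.** ([11, 14, 19]) *There are $\alpha>0$ and an integer $j$ with the following properties.*

1. *The functions $w$ with $|w|\le K$ and $|\Delta_pw|\le K$ in $U_2$ form a bounded set in $C^{1,\alpha}(\overline U_1)$.*
2. *Let $v_0,\dots,v_j\in B$ satisfy $\|v_0\|\le K$ and $|\Delta_pv_{i+1}|\le K(1+|v_i|^{q-1})$. Then $\|v_j\|_{C^\alpha(\overline\Omega)}\le C(K,p,q,\Omega)$.*

Part 2 is the usual bootstrap. For $p<n$, a right-hand side in $L^m$ with $(p^*)'\le m<n/p$ gives a solution in $L^r$, where $1/r=(1/m-p/n)/(p-1)$. For $m>n/p$ it gives a Hölder continuous solution. Since $q<p^*$, finitely many steps suffice. For $p\ge n$ one step suffices.

## 2 Characterization of Nonsmooth Critical Points

### 2.1 The Generalized Gradient

The next lemma is a form of the Marcus–Mizel continuity theorem [17]. We include the short proof.

**Lemma 2.1.** *If $u_k\to u$ in $B$, then $f(u_k)\to f(u)$ in measure on $\Omega\setminus S(u)$.*

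*Proof.* Let $\chi$ be the indicator of a Borel set and $H(t)=\int_0^t(2\chi-1)$. Then $H(u_k)\to H(u)$ in $L^p$, and Lemma 1.2 gives
$$\|H(u_k)\|=\|u_k\|\to\|u\|=\|H(u)\|.$$
By uniform convexity, $H(u_k)\to H(u)$ in $B$. Hence $(\chi(u_k)-\chi(u))\nabla u\to0$ in $L^p$, which proves the assertion for $\chi$. On each bounded interval $f$ is a uniform limit of simple Borel functions, so the general case follows. ∎

Let $\mathcal G(u)$ be the set of measurable functions $g$ such that
$$g=f(u)\ \text{ a.e. on }\Omega\setminus S(u),\qquad f_-(u)\le g\le f_+(u)\ \text{ a.e. on }S(u).$$

**Theorem 2.1.** *For every $u\in B$, $\ \partial J(u)=\{-\Delta_pu-g:\ g\in\mathcal G(u)\}$.*

*Proof.* The set $\mathcal G(u)$ is convex and weakly compact in $L^{q'}$, hence compact in $B^*$. Its support function is
$$\sigma(\varphi)=\int_{\Omega\setminus S(u)}f(u)\varphi+\int_{S(u)}\big(f_+(u)\varphi^+-f_-(u)\varphi^-\big). \tag{2.1}$$
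By Lemma 1.1 it suffices to prove $\Psi^0(u;\varphi)=\sigma(\varphi)$ for $\varphi\in C_c^\infty(\Omega)$.

*Upper bound.* Let $u_k\to u$ in $B$ and $\lambda_k\downarrow0$ realize $\Psi^0(u;\varphi)$. We may assume that $u_k\to u$ a.e. with a majorant in $L^q$. We have
$$\frac{F(u_k+\lambda_k\varphi)-F(u_k)}{\lambda_k}=\int_0^1f(u_k+\tau\lambda_k\varphi)\,\varphi\,d\tau .$$
Apply Lemma 2.1 for each $\tau$. By dominated convergence, the integral of this quotient over $\Omega\setminus S(u)$ tends to the first term of (2.1). By Fatou's lemma, the upper limit of its integral over $S(u)$ is at most the second term.

*Lower bound.* Fix $\varepsilon\in(0,1)$. Choose compact sets $K_\pm\subset S(u)\cap\{\pm\varphi>0\}$ that fill these sets up to measure $\varepsilon$. Choose smooth cutoffs $0\le\eta_\pm\le1$, equal to $1$ on $K_\pm$, with disjoint compact supports in $\Omega$. Since $\nabla u=0$ on $K_\pm$, we can arrange that the union $W$ of the supports satisfies
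$$|W\setminus(K_+\cup K_-)|\le\varepsilon,\qquad\|\nabla u\|_{L^p(W)}\le\varepsilon^2.$$

Divide $\mathbb R$ into intervals $I_i$ of length $\delta<1$. Call the last portion of $I_i$, of length $\varepsilon\delta$, its gap. After a translation of the grid, the set where $u$ takes values in the gaps has measure at most $\varepsilon|\Omega|$.

In the $\delta$-neighborhood of $I_i$ choose $t_i$ such that $F'(t_i)$ exists and is within $\varepsilon$ of the essential supremum of $f$ on that neighborhood. Then $F'(t_i)\ge f_+-\varepsilon$ on $I_i$. Let $h_+$ equal $t_i$ on $I_i$ outside the gap, and interpolate linearly across the gaps. Then $|h_+(t)-t|\le3\delta$ and $|h_+'|\le4/\varepsilon$. Define $h_-$ in the same way from essential infima, and put
$$w=u+\eta_+\,(h_+(u)-u)+\eta_-\,(h_-(u)-u).$$
For small $\delta$ we have $\|w-u\|\le6\varepsilon$.

Outside a set of measure $O(\varepsilon)$, the limit of $\lambda^{-1}(F(w+\lambda\varphi)-F(w))$ as $\lambda\downarrow0$ exists and is at least the integrand of (2.1) minus $\varepsilon|\varphi|$. On $K_\pm$ this follows from the choice of $h_\pm$. Off $W\cup S(u)$ it follows from Lemma 1.2, and where $\varphi=0$ it is trivial. All these quotients are bounded by $C(1+|u|^{q-1})$. Fatou's lemma gives $\Psi^0(w;\varphi)\ge\sigma(\varphi)-o(1)$ as $\varepsilon\to0$. Upper semicontinuity now yields $\Psi^0(u;\varphi)\ge\sigma(\varphi)$. ∎

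### 2.2 Critical Points and Weak Solutions

The first assertion of the next lemma is known; see [15] and the proof of [13, Proposition 2.4]. The second will be needed in Section 3.

**Lemma 2.2.** *Let $u\in X$ and $-\Delta_pu=g\in L^\infty(\Omega)$. For a.e. $x\in S(u)$,*
$$g(x)=0\qquad\text{and}\qquad u(y)-u(x)=o(|y-x|^{p'})\ \text{ as }y\to x.$$

*Proof.* By Lemma 1.3, $u\in C^1(\Omega)$. Let $x$ be a density point of $S(u)$ and a Lebesgue point of $g$. Put $m(r)=\sup_{U_r(x)}|u-u(x)|$ and $\omega(r)=m(r)/r^{p'}$.

Suppose that $\omega(r)\ge d>0$ for arbitrarily small $r$. Starting from such an $r$, double the radius as long as this more than doubles $\omega$. Every radius $\rho$ reached satisfies $\omega(\rho)\ge d\rho/r$, and so $\rho^{1+p'}\le Cr$. We therefore obtain $r_k\to0$ with $\omega(r_k)\ge d$ and $\omega(2r_k)\le2\omega(r_k)$.

The functions $v_k(y)=(u(x+r_ky)-u(x))/m(r_k)$ are uniformly bounded in $U_2$, and $|\Delta_pv_k|\le d^{1-p}\|g\|_\infty$. A subsequence converges in $C^1(\overline U_1)$ to some $v$ with $v(0)=0$ and $\sup_{U_1}|v|=1$. Since $x$ is a density point of $S(u)$, we have $\nabla v=0$. This is a contradiction, so $\omega(r)\to0$.

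By Lemma 1.3, $r^{-p'}(u(x+ry)-u(x))\to0$ in $C^1(\overline U_1)$. The $p$-Laplacians of these functions are $-g(x+ry)$, which tend to $-g(x)$ in $L^1(U_1)$. Hence $g(x)=0$. ∎

**Theorem 2.2.** *A function $u\in B$ is a critical point of $J$ if and only if*
$$-\Delta_pu=f(u)\,\chi_{\{\nabla u\neq0\}}\quad\text{and}\quad f_-(u)\le0\le f_+(u)\ \text{ a.e. on }S(u). \tag{2.2}$$
*Critical points belong to $C(\overline\Omega)\cap C^1(\Omega)$. If (Z) holds, every critical point is a weak solution of (1.1).*

*Proof.* By Theorem 2.1, $u$ is critical exactly when $-\Delta_pu\in\mathcal G(u)$. This holds if (2.2) does. Conversely, if it holds, Lemma 1.3 with $v_i=u$ gives the stated regularity, and Lemma 2.2 gives (2.2). Under (Z), the second part of (2.2) implies $f(u)=0$ a.e. on $S(u)$. ∎

In particular, under (Z) the local minimax points of [20, Theorem 2.2] solve (1.1).

Yao and Zhou observed that a small generalized gradient cannot serve as a stopping test for an arbitrary Lipschitz functional, since the test may never be met [20, Remark 3.1(c)]. For (1.1) it is valid in a class that includes everywhere discontinuous $f$.

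**Corollary 2.1.**

1. *If $(u_k)$ is bounded in $B$ and $\operatorname{dist}(0,\partial J(u_k))\to0$, then a subsequence converges in $B$ to a critical point.*
2. *Assume that $\partial F(t)=\{0\}$ whenever $0\in\partial F(t)$. If $u_k$ converges in $B$ to a critical point, then $\max\{\|\zeta\|_{B^*}:\zeta\in\partial J(u_k)\}\to0$.*

*Proof.* Any choice of $g_k\in\mathcal G(u_k)$ is bounded in $L^{q'}$, hence precompact in $B^*$. The graph of $\partial J$ is closed by Lemma 1.1. Part 1 now follows from the continuity of $A^{-1}$. In part 2, Theorems 2.1 and 2.2 give $\partial J(u)=\{0\}$ at the limit $u$. So every cluster point of $Au_k-g_k$ is zero. ∎

**Corollary 2.2.** *If $f$ is odd and satisfies (f1), (f3) and (Z), then (1.1) has weak solutions $u_k$ with $J(u_k)\to\infty$.*

*Proof.* Take a fundamental and total biorthogonal system in $B$, with vectors $e_i$. Put $Y_k=\operatorname{span}\{e_i:i\le k\}$ and $Z_k=\overline{\operatorname{span}}\{e_i:i\ge k\}$. The nonsmooth fountain theorem [10] gives unbounded critical values for an even, locally Lipschitz $J$ with the Palais–Smale property, provided there are $\rho_k>r_k>0$ with
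$$\max_{u\in Y_k,\ \|u\|=\rho_k}J(u)\le0,\qquad\inf_{u\in Z_k,\ \|u\|=r_k}J(u)\to\infty.$$
By compactness, $\beta_k=\sup\{\|u\|_q:u\in Z_k,\ \|u\|=1\}\to0$, so $r_k=1/\beta_k$ works. By (f3), $J\to-\infty$ at infinity in $Y_k$, which provides $\rho_k$.

Condition (f3) also gives $\theta J(u)-\langle\zeta,u\rangle\ge(\theta/p-1)\|u\|^p-C$ for $\zeta\in\partial J(u)$. Thus Palais–Smale sequences are bounded, and they have convergent subsequences by Corollary 2.1. Theorem 2.2 completes the proof. ∎

## 3 A Mountain Pass Theorem for the Equation

We now drop condition (Z).

**Definition 3.1.** *A monotone path is a continuous map $\gamma$ from a compact interval into $X$ that is increasing or decreasing for the pointwise order. Strict monotonicity is not required.*

### 3.1 An Optimal Monotone Path

In this subsection $f=0$ on $(-\infty,0]$, and (f2), (f3) hold for $t>0$. Put
$$c=\inf\Big\{\max J\circ\gamma:\ \gamma\in C([0,1],B),\ \gamma(0)=0,\ J(\gamma(1))\le-1\Big\}. \tag{3.1}$$
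By (f1) and (f2), $J(v)\ge\|v\|^p/(2p)$ near $0$, so $c>0$. By (f3), $c<\infty$.

Step 2 below adapts the uncrossing argument of Bienstock and Seymour [3] from graph searching. The nested sweepouts of [6] are a geometric analogue.

**Lemma 3.1.** *There is an increasing monotone path $\gamma:[0,1]\to X$ with $\gamma(0)=0$, $J(\gamma(1))\le-1$ and $J\circ\gamma\le c$.*

*Proof. Step 1: rays.* For some $C_1\ge0$ the function $(F(t)-C_1)/t^\theta$ is nondecreasing on $(0,\infty)$. Hence, for $v\ge0$ and $\lambda\ge1$,
$$J(\lambda v)-J(v)\le(\lambda^p-1)\frac{\|v\|^p}p-(\lambda^\theta-1)\Big(\frac{\|v\|^p}p-J(v)-C_1|\Omega|\Big).$$
Choose $R$ so large that the last bracket is at least $\|v\|^p/\theta$ whenever $J(v)\le c$ and $\|v\|_q\ge R$. For such $v$ we have $J(\lambda v)\le c$ for all $\lambda\ge1$, and $J(\lambda v)\to-\infty$.

*Step 2: uncrossing.* Fix $k$. Take a nearly optimal path in (3.1) and replace its points by their positive parts, which does not increase $J$. Subdividing it gives a chain $v_0=0,v_1,\dots,v_N\ge0$ with
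$$J(v_i)\le c+\frac1k,\qquad\|(v_i-v_{i-1})^+\|_q\le\frac1k,\qquad J(v_N)\le-1. \tag{3.2}$$
Let $e$ be the pointwise maximum of this chain. The chains of the same length in $[0,e]$ that start at $0$ and satisfy (3.2) form a weakly compact set. Among those minimizing $\sum J(v_i)$, choose one maximizing $\sum\int v_i$.

Suppose that $v_{i-1}\le v_i$ fails for some $i$, necessarily $i\ge2$. If $J(v_{i-1}\vee v_i)\le J(v_i)$, replace $v_i$ by $v_{i-1}\vee v_i$. Otherwise (1.3) gives $J(v_{i-1}\wedge v_i)<J(v_{i-1})$, and we replace $v_{i-1}$ by $v_{i-1}\wedge v_i$. Either replacement preserves (3.2) and contradicts the choice of the chain. So the chain is increasing.

*Step 3: passage to the limit.* Stop the chain at its first term with $\|v_i\|_q\ge R$, if there is one, and join consecutive terms by segments. The resulting path $\gamma_k$ satisfies $\|\gamma_k\|_q\le R+1$. Convexity of $\|\cdot\|^p$ and the Lipschitz bound for $\Psi$ give $J\circ\gamma_k\le c+C/k$. In particular, the paths are uniformly bounded in $B$.

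Parametrize $\gamma_k$ on $[0,1]$ proportionally to $\int\gamma_k^q$. Since $(t-s)^q\le t^q-s^q$ for $0\le s\le t$,
$$\|\gamma_k(\tau)-\gamma_k(\sigma)\|_q^q\le(R+1)^q|\tau-\sigma|.$$
A subsequence converges uniformly in $L^q$ to an increasing map $\gamma_\infty:[0,1]\to B$. This map is continuous in $L^q$, starts at $0$, and satisfies $J\circ\gamma_\infty\le c$. Its endpoint has energy at most $-1$ or $L^q$ norm at least $R$. In the second case we prolong it along a ray, by Step 1. So we may assume $J(\gamma_\infty(1))\le-1$.

*Step 4: regularization.* The function $f$ is essentially bounded below. Hence, for large $K$, the function
$$\Phi(w,v)=K(w-v)^++K(1+v^{q-1})(v-w)^+\qquad(w\in\mathbb R,\ v\ge0)$$
satisfies $\Phi(w,v)\ge F(v)-F(w)$. For $0\le v\in B$, let $Tv$ be the unique minimizer in $B$ of the strictly convex functional
$$w\mapsto\frac1p\|w\|^p+\int_\Omega\Phi(w,v).$$
Then $T0=0$. Comparison with $w=v$ gives $J(Tv)\le J(v)$, and the minimality condition gives $|\Delta_pTv|\le K(1+v^{q-1})$.

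The map $T$ preserves order. Indeed, $\partial_w\Phi$ is nonincreasing in $v$. So if $v_1\le v_2$ and $w_i=Tv_i$, then
$$\Phi(w_1\wedge w_2,v_1)+\Phi(w_1\vee w_2,v_2)\le\Phi(w_1,v_1)+\Phi(w_2,v_2).$$
Uniqueness of the minimizer forces $w_1\wedge w_2=w_1$. In particular $Tv\ge0$.

If $v_k\to v$ in $L^q$, the corresponding functionals converge uniformly on bounded sets. Thus $(Tv_k)$ is a bounded minimizing sequence for the functional defining $Tv$. It converges weakly to $Tv$, with convergence of norms, and hence strongly in $B$.

Put $\gamma=T^{j+1}\circ\gamma_\infty$, with $j$ from Lemma 1.3. This path is continuous in $B$ and bounded in $C^\alpha(\overline\Omega)$, so it is continuous in $X$. It has all the required properties. ∎

### 3.2 Passing a Critical Point That Is Not a Solution

Here we assume only (f1) and (Z₀).

Let $u$ be a critical point that is not a weak solution. By Theorem 2.2, $f(u)\ne0$ on a subset of $S(u)$ of positive measure. At each of the corresponding heights, (Z₀) says that the lower derivative of $F$ is positive or its upper derivative is negative. Replacing $u$ by $-u$ and $f(t)$ by $-f(-t)$ if necessary, we find $b\in(0,1]$ and $E_0\subset S(u)$ with $|E_0|>0$ such that
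$$\frac{F(s)-F(t)}{s-t}\ge b\qquad\text{for }t\in u(E_0),\ 0<|s-t|\le b. \tag{3.3}$$
Let $K\ge b$ bound $|f(t)|$ for $|t|\le\|u\|_\infty+2$.

Although $F$ may have local maxima accumulating at these heights, the next lemma shows that they cannot pull a minimizer away from $u$.

**Lemma 3.2.** *In this situation there are $\delta>0$ and $E\subset E_0$ with $|E|>0$ such that every minimizer $\psi$ of $J$ on $[u-\delta,u]$ equals $u$ a.e. on $E$.*

*Proof.* Let $\varepsilon_1=\varepsilon_1(n,p,b,K)>0$ be small, as required below, and put $\varepsilon=2^{-p'}b\,\varepsilon_1/(2K)$. By Lemma 2.2 there are $r_0>0$ and $E\subset E_0$ with $|E|>0$ such that $\varepsilon_1r_0^{p'}\le b$ and
$$U_{r_0}(x_0)\subset\Omega,\qquad|u(x)-u(x_0)|\le\varepsilon|x-x_0|^{p'}\quad\text{for }x_0\in E,\ x\in U_{r_0}(x_0).$$
Put $\delta=\varepsilon_1r_0^{p'}/2$. Fix $x_0\in E$, take it as the origin, and let $t=u(x_0)$. We claim that
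$$\psi\ge t-\varepsilon_1r^{p'}\quad\text{a.e. on }U_r,\qquad r=2^{-i}r_0,\quad i=0,1,\dots \tag{3.4}$$
Applied at the Lebesgue points of $\psi$ in $E$, this proves the lemma.

For $i=0$, (3.4) follows from $\psi\ge u-\delta$. Assume it for $r$, and put $M=\varepsilon_1r^{p'}$ and $m=\varepsilon r^{p'}$.

*Choice of a height.* Let $y$ maximize $F(s)-bs/2$ on $[t-M,t-m]$. Compare with $s=t-m$ and use $F(y)\le F(t)-b(t-y)$. This gives
$$t-y\le2Km/b=2^{-p'}M. \tag{3.5}$$
Put $\ell=y-(t-M)\in(0,M]$ and
$$G(z)=F(y)-F(y-z)-bz/4,\qquad0\le z\le\ell.$$
By the choice of $y$, we have $bz/4\le G(z)\le Kz$.

*A competitor.* Define a radial function $z_0$ as follows. It vanishes on $U_{r/2}$. It then increases according to
$$\int_0^{z_0(x)}(p'G)^{-1/p}\,dz=|x|-\frac r2$$
until it reaches $\ell$, and it equals $\ell$ afterwards. The transition has width at most $C(b,p)M^{1/p'}$, which is less than $r/4$ for small $\varepsilon_1$.

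Let $\tilde\psi=\psi\vee(y-z_0)$ in $U_r$ and $\tilde\psi=\psi$ elsewhere. Near $\partial U_r$ we have $y-z_0=t-M\le\psi$. In $U_r$ we have $y\le t-m\le u$. Thus $\tilde\psi\in[u-\delta,u]$.

*Comparison of energies.* We use Young's inequality as in the theory of phase transitions [18]. Put
$$H(z)=\int_0^z(p'G)^{1/p'},\qquad V(x)=\frac{x}{\max(|x|,r/2)}.$$
Then $|V|\le1$ and $0\le\operatorname{div}V\le2n/r$. Every Sobolev function $z$ with values in $[0,\ell]$ satisfies
$$\frac1p|\nabla z|^p+G(z)\ge V\cdot\nabla H(z).$$
For $z_0$, equality holds on $\{z_0<\ell\}$.

Take $z=(y-\psi)^+\le\ell$ and $D=\{x\in U_r:z>z_0\}$. Then $D\subset\{z_0<\ell\}$, so $(H(z)-H(z_0))^+$ has compact support in $U_r$. Integrating by parts,
$$\begin{aligned}J(\psi)-J(\tilde\psi)&\ge\int_DV\cdot\nabla\big(H(z)-H(z_0)\big)+\frac b4\int_D(z-z_0)\\&\ge\Big(\frac b4-\frac{2n}r(p'KM)^{1/p'}\Big)\int_D(z-z_0).\end{aligned}$$
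The bracket equals $b/4-2n(p'K\varepsilon_1)^{1/p'}$, which is positive for small $\varepsilon_1$. Since $\psi$ is a minimizer, $|D|=0$. Hence $\psi\ge y$ a.e. on $U_{r/2}$, and (3.5) gives (3.4) for $r/2$. ∎

Now fix any $c\in\mathbb R$. Let $O=\{v\in B:J(v)<c\}$. Its components are open and path connected. Put
$$\mathcal N=\{u\in X:\ J(u)<c,\ \text{or }J(u)=c\text{ and }u\text{ is not a weak solution}\}.$$

**Definition 3.2.** *An exit from $u\in X$ is a monotone path $\beta:[0,1]\to X$ with $\beta(0)=u$ and $\beta((0,1])\subset O$. It leads into the component of $O$ that contains $\beta((0,1])$.*

**Lemma 3.3.** *Let $u\in\mathcal N$.*

1. *There are $\eta>0$ and a function $\varphi\in C_c^\infty(\Omega)$ that does not change sign such that $J(u+\lambda\varphi)\le c-\eta\lambda$ for all small $\lambda\ge0$.*
2. *There is a component $\kappa(u)$ of $O$ with the following property. If $\gamma:[0,1]\to X$ is a monotone path with $\gamma(0)=u$ and $J\circ\gamma\le c$, then there are arbitrarily small $s>0$ for which $\gamma(s)$ has an exit into $\kappa(u)$.*

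*Proof.* If $J(u)<c$, take $\varphi=0$, let $\kappa(u)$ be the component containing $u$, and use constant exits. From now on $J(u)=c$.

Suppose first that $u$ is not critical. Then $J^0(u;\varphi)<0$ for some $\varphi$. By Theorem 2.1,
$$J^0(u;\varphi)=J^0(u;\varphi^+)+J^0(u;-\varphi^-).$$
So we may take $\varphi$ of one sign and, by density, in $C_c^\infty(\Omega)$. There are $\eta,\lambda_0>0$ such that
$$J(w+\lambda\varphi)\le J(w)-\eta\lambda,\qquad0\le\lambda\le\lambda_0, \tag{3.6}$$
for all $w$ near $u$. Let $\kappa(u)$ be the component containing $u+\lambda_0\varphi$. For small $s$, the segment from $\gamma(s)$ to $\gamma(s)+\lambda_0\varphi$ is an exit into $\kappa(u)$.

Suppose now that $u$ is critical. By symmetry we may assume (3.3). Take $E$ and $\delta$ from Lemma 3.2. Consider any $\varphi\in X$ with
$$\varphi\ge0,\qquad b\int_E\varphi>2K\int_{\Omega\setminus E}\varphi. \tag{3.7}$$
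If $w=u$ a.e. on $E$, $\|w-u\|_\infty\le1$ and $0\le\lambda\|\varphi\|_\infty\le b$, then convexity and (3.3) give
$$J(w+\lambda\varphi)-J(w)\le\lambda\Big(\langle A(w+\lambda\varphi),\varphi\rangle-b\int_E\varphi+K\int_{\Omega\setminus E}\varphi\Big).$$
By (2.2), $\langle Au,\varphi\rangle\le K\int_{\Omega\setminus E}\varphi$. Hence (3.6) holds, with suitable $\eta$ and $\lambda_0$, for all $w$ near $u$ in $X$ *that agree with $u$ a.e. on $E$*.

A smooth bump concentrated at a density point of $E$ satisfies (3.7). Fix such a $\varphi$. This proves part 1. Let $\kappa(u)$ be the component containing $u+\lambda_0\varphi$. As before:

($*$) *If $w$ is close to $u$ in $X$, $J(w)\le c$ and $w=u$ a.e. on $E$, then $w$ has an exit into $\kappa(u)$.*

Fix a small $s>0$. If $\gamma(s)=u$ a.e. on $E$, then ($*$) applies. Assume otherwise. We find $s'\in(0,s]$ such that $\gamma(s')$ has an exit into $\kappa(u)$.

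*Case 1: $\gamma$ is decreasing.* Let $\psi$ be a minimizer of $J$ on $[u-\delta,u]$, chosen independently of $s$, and put
$$h(\sigma)=J(\gamma(\sigma)\wedge\psi),\qquad0\le\sigma\le s.$$
For small $s$, the function $\gamma(s)\wedge\psi$ lies in $[u-\delta,u]$. It does not agree with $u$ a.e. on $E$, so by Lemma 3.2 it is not a minimizer. Thus $h(s)>h(0)$.

Let $s'>0$ be the first point at which $h$ attains its maximum, and define
$$\beta(\sigma)=\gamma(s')\vee(\gamma(\sigma)\wedge\psi),\qquad0\le\sigma\le s'.$$
This path is monotone and $\beta(s')=\gamma(s')$. For $\sigma<s'$ we have $\gamma(s')\le\gamma(\sigma)$, so (1.3) gives
$$J(\beta(\sigma))=J(\gamma(s'))+h(\sigma)-h(s')<c.$$
Traversed backwards, $\beta$ is an exit from $\gamma(s')$. Its endpoint $\gamma(s')\vee\psi\in O$ equals $u$ a.e. on $E$ and tends to $u$ in $X$ as $s\to0$. By ($*$), it belongs to $\kappa(u)$.

*Case 2: $\gamma$ is increasing.* Put $z=\gamma(s)-u\ge0$. For some $d>0$ the set $E\cap\{z\ge d\}$ has positive measure. Let $0\le\xi\le1$ be a bump concentrated at a density point of this set. Then $\xi\min(z,d)$ satisfies (3.7) and is at most $z$. Applying (3.6) in this direction with $w=u$ shows that the minimum of $J$ on $[u,\gamma(s)]$ is less than $c$.

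Let $\psi$ be a minimizer on $[u,\gamma(s)]$ with least integral. For any $w\ge u$, the function $w\wedge\psi$ lies in this interval. So (1.3) gives
$$J(w\vee\psi)\le J(w),\quad\text{with strict inequality unless }w\ge\psi. \tag{3.8}$$
Consequently the path $(u+\lambda\varphi)\vee\psi$, $0\le\lambda\le\lambda_0$, which starts at $\psi$, lies in $O$.

As $s\to0$, we have $\psi\to u$ uniformly and $J(\psi)<J(u)$. Uniform convexity then gives $\psi\to u$ in $B$. So the endpoint of the last path tends to $u+\lambda_0\varphi$. Therefore $\psi\in\kappa(u)$ for small $s$.

Let $s'$ be the first time at which $\gamma(s')\ge\psi$. Since $\psi\ne u$, we have $0<s'\le s$. By (3.8), $J(\gamma(\sigma)\vee\psi)<c$ for $\sigma<s'$. As $\sigma$ runs from $s'$ to $0$, this path is an exit from $\gamma(s')$ that ends at $\psi\in\kappa(u)$. ∎

### 3.3 The Main Theorem

Lemma 3.3 contains no estimate that is uniform in $u$. We compensate with the category argument used to prove the intermediate value property for functions of Baire class one; see [5].

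**Theorem 3.1.** *Assume (f1) and (Z₀). Let $\gamma:[0,1]\to X$ be a monotone path with $J\circ\gamma\le c$ whose endpoints lie in different components of $\{J<c\}$. Then some point of $\gamma$ is a weak solution of (1.1) with energy $c$.*

*Proof.* Suppose not. Then $\gamma$ takes its values in $\mathcal N$. Put $k(\tau)=\kappa(\gamma(\tau))$. We show that $k$ is constant, which contradicts the assumption on the endpoints.

First, *every* exit $\beta$ from a point $u\in\mathcal N$ leads into $\kappa(u)$. Indeed, by Lemma 3.3 some $\beta(s)\in O$ has an exit into $\kappa(u)$. That exit lies wholly in $O$, so $\beta(s)\in\kappa(u)$.

Combining this with Lemma 3.3, applied to $\gamma$ in both directions, we obtain:

($**$) *Each $\tau\in[0,1]$ is approached, from each side available in $[0,1]$, by points $\sigma$ with $k(\sigma)=k(\tau)$.*

Choose a countable family $\mathcal D$ of test functions of one sign that is dense, in the norm of $B$, among all such functions. For $\varphi\in\mathcal D$ and $i\in\mathbb N$ define the closed set
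$$T_{i,\varphi}=\{\tau:\ J(\gamma(\tau)+\lambda\varphi)\le c-\lambda/i\ \text{ for }0\le\lambda\le1/i\}.$$
By part 1 of Lemma 3.3 and the Lipschitz continuity of $J$, these sets cover $[0,1]$. For $\tau\in T_{i,\varphi}$, the segment from $\gamma(\tau)$ to $\gamma(\tau)+\varphi/i$ is an exit. Hence $k(\tau)$ is the component containing $\gamma(\tau)+\varphi/i$. So the restriction of $k$ to $T_{i,\varphi}$ is locally constant.

Let $P$ be the closed set of points at which $k$ is not locally constant on $[0,1]$. Suppose $P\neq\emptyset$. By Baire's theorem there is a relatively open interval $I\subset[0,1]$ with $\emptyset\ne P\cap I\subset T_{i,\varphi}$ for some $i$ and $\varphi$. After shrinking $I$, we may assume that $k$ has a single value $k_0$ on $P\cap I$.

On each component of $I\setminus P$ the function $k$ is constant. Such a component has an endpoint in $P\cap I$, so by ($**$) the constant is $k_0$. Thus $k$ is constant on $I$, contradicting $P\cap I\ne\emptyset$. Hence $P=\emptyset$ and $k$ is constant. ∎

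**Theorem 3.2.** *Let $f$ be a Borel function satisfying (f1)–(f3) and (Z₀). Then (1.1) has nontrivial weak solutions $u_+\ge0$ and $u_-\le0$ in $C(\overline\Omega)\cap C^1(\Omega)$. The energy $J(u_\pm)$ is the mountain pass level (3.1) of the nonlinearity $f\chi_{\{\pm t>0\}}$.*

*Under (f1)–(f3), the conclusion holds in particular in each of the following cases.*

1. *$F$ is differentiable everywhere and $f=F'$.*
2. *$f$ is replaced by the almost everywhere equal function $f^*$, where $f^*(t)=F'(t)$ if the derivative exists and $f^*(t)=0$ otherwise.*

*Proof.* By (f2), $F'(0)=0$. Hence $f(0)=0$, and $f\chi_{\{t>0\}}$ also satisfies (Z₀). For this nonlinearity, take the level $c>0$ of (3.1) and the path $\gamma$ of Lemma 3.1.

The endpoints of $\gamma$ lie in $\{J<c\}$. They lie in different components, since a path joining them inside this set would have maximum less than $c$. Theorem 3.1 gives a weak solution $u_+$ on $\gamma$ with energy $c$. It is nonnegative because $\gamma$ increases from $0$, so it solves (1.1). Its regularity follows from Lemma 1.3.

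The same argument applied to $-f(-t)$ gives $u_-$. In cases 1 and 2, condition (Z₀) is immediate. ∎

**Remark 3.1.** (a) If $f$ in Theorem 3.2 is odd and $\Omega$ is a ball with $n\ge2$, then (1.1) has infinitely many weak solutions. Apply the theorem on the sector of angle $2^{-k}\pi$ and extend $u_+$ by odd reflections. By symmetry, the equation need only be tested with functions that are odd under these reflections, and such functions vanish on the walls of the sector. So the extension is a solution. The extensions are distinct, since the $k$-th changes sign in every earlier sector.

(b) On a general domain we obtain infinitely many solutions only under (Z). We do not know whether (Z₀) suffices, because our use of monotonicity is restricted to one-parameter families. The proof of Theorem 3.2 is also not constructive. When (Z) fails, it does not tell an algorithm how to avoid the false critical points.

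## 4 Two Examples

Let $\Sigma\subset\mathbb R$ be a Borel set such that both $\Sigma$ and its complement meet every interval in positive measure.

**Example 4.1.** Let $n=p=2$ and
$$f(t)=t^5\big(1+\chi_\Sigma(|t|)\big).$$
Every function equal to $f$ a.e. is discontinuous at all $t\ne0$, and $\partial F(t)=[t^5,2t^5]$ for $t\ge0$. Conditions (f1)–(f3) hold with $q=6$ and $\theta=3$, and so does (Z).

Let $w>0$ solve $-\Delta w=w^5$ with zero boundary values. For $1<\lambda^{-4}<2$, the function $u=\lambda w$ satisfies $-\Delta u=\lambda^{-4}u^5$. It solves the inclusion (1.2), but it satisfies (1.1) at no point of $\Omega$. By Theorem 2.2, none of these functions is critical.

Corollary 2.2 gives infinitely many weak solutions. Both parts of Corollary 2.1 apply, so the norm of the generalized gradient is a valid stopping test.

**Example 4.2.** Let $n=1$, $p=2$, and
$$f(t)=\begin{cases}t^3\chi_\Sigma(t),&1\le t\le2,\\ t^3,&\text{otherwise.}\end{cases}$$
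Then (f1)–(f3) hold, $F$ is strictly increasing on $[0,\infty)$, and $\partial F(t)=[0,t^3]$ for $1<t<2$.

If $t\in(1,2)$ and $F'(t)>0$, then
$$\ell(t)=\int_0^t\frac{ds}{\sqrt{2(F(t)-F(s))}}<\infty.$$
Hence, on a sufficiently long interval $\Omega$, we have $2\ell(t)<|\Omega|$ for a set of such $t$ of positive measure. For each of them, let $u_t$ rise from $0$ to $t$ according to $u'=\sqrt{2(F(t)-F(u))}$, stay at height $t$, and descend symmetrically.

Each $u_t$ satisfies (2.2), so it is a critical point. It is a weak solution only if $f(t)=0$. Since these heights form a set of positive measure on which $F'>0$, no change of $f$ on a null set makes all critical points solutions. Nevertheless, Theorem 3.2 gives a weak solution for $f^*$ at the mountain pass level.
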